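# The Exact Oracle Complexity of Non-Euclidean Star-convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lezane, Langer and Koolen accelerate the minimization of $\tau$-star-convex functions that are $(L,\kappa)$-weakly smooth in a norm with a $q$-uniformly convex mirror map. After $T$ oracle calls their error is $\mathcal O(L\tau^qR^\kappa T^{-\nu}\log^{1+\nu}T)$, where $\nu=\kappa-1+\kappa/q$. We find the optimal rate throughout the range $\kappa<q$ of their main theorem. A deterministic algorithm attains $\mathcal O(L(\tau R)^\kappa T^{-\nu}\log^{\kappa/q}T)$. A randomized algorithm removes the logarithm and uses only gradients. Both allow arbitrary norms and convex constraints. For all $p$-norms with $1<p<\infty$ we prove matching lower bounds, the deterministic one for $T\ge\tau^{10q}$. Determinism therefore costs exactly the factor $\log^{\kappa/q}T$.

## 1 Introduction

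Star-convexity [17] and its relaxation, $\tau$-star-convexity or quasar-convexity [8], require the gradient inequality of convex analysis only towards one minimizer. This is enough for acceleration. Hinder, Sidford and Sohoni [9] proved so for smooth functions in Euclidean space. Lezane, Langer and Koolen [11] extended the result to Hölder continuous gradients and general norms.

The rate of [11] has the same power of $T$ as the optimal convex rate [14, 7]. It exceeds that rate by a power of $\tau$ and by logarithmic factors, one of which comes from a binary search. Lower bounds for convex functions cannot tell whether these losses are necessary. This paper determines how much of each is unavoidable.

**Notation.** The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $\mathbb B(x,r)$ is a closed ball. Inequalities between vectors hold coordinatewise. The constants $c,C$ and those hidden in $\mathcal O,\Omega,\Theta$ depend only on $p,q,\kappa$. Throughout,
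$$\nu:=\kappa-1+\frac{\kappa}{q}.$$

### 1.1 Literature review

The closest result is [11, Theorem 3.1 and Corollary 5.1]. For unconstrained problems with $\kappa<q$, it gives error $\mathcal O(L\tau^qR^\kappa T^{-\nu}\log T)$ after $T$ iterations, each of logarithmic oracle cost. We know of no later improvement in this generality. That paper also proves a logarithmic lower bound for its one-dimensional search, which does not bound the complexity of the minimization problem itself. It leaves constraints, gradient-only access and noise as open problems.

More is known when $\kappa=q=2$. A lower bound $\Omega(L\tau^2R^2/T^2)$ appears in [9]. Wang and Wibisono [18] remove the binary search using the random momentum of Even et al. [5]. Gbaguidi and Hermant [6] combine that technique with a mirror step in a zeroth-order model, and Fu, Xu and Wilson [19] treat stochastic gradients. Martínez-Rubio [12] obtains Euclidean acceleration under constraints, up to logarithmic factors.

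### 1.2 Our contributions

**A faster deterministic algorithm.** We reduce the power of the logarithm from $1+\nu$ to $\kappa/q<1$, and we allow any closed convex constraint set (Theorem 3.1).

**A randomized algorithm without logarithms.** One possibly noisy gradient per iteration suffices, again under constraints (Theorem 3.2).

**Matching lower bounds.** For $p$-norms, neither rate can be improved (Theorems 4.1 and 4.2). These bounds are the main technical contribution.

| Algorithms | Bound | Earlier work | This paper |
|---|---|---|---|
| Deterministic | Upper | $\tau^q\log^{1+\nu}T$ [11] | $\tau^\kappa\log^{\kappa/q}T$ |
| Deterministic | Lower | $1$ [7] | $\tau^\kappa\log^{\kappa/q}T$ |
| Randomized | Upper | $\tau^q\log^{1+\nu}T$ [11] | $\tau^\kappa$ |
| Randomized | Lower | convex bounds only | $\tau^\kappa$ |

*Table 1: Error after $T$ oracle calls, in units of $LR^\kappa T^{-\nu}$, for $p$-norms with $\kappa<q=\max\{2,p\}$ and large $T$. A dimension-dependent logarithm in [7] is omitted.*

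The exponent $\kappa$ of $\tau$ is already implicit in [11]: it appears if the factor $\tau^{q-\kappa}$ of their step size is kept in the last computation of their Appendix C. What is new here is its optimality.

Section 2 fixes the setting. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 combines them, and Section 6 lists what remains open. The appendices contain the proofs.

## 2 Problem setting and preliminaries

We minimize a continuously differentiable $F:\mathbb R^d\to\mathbb R$ over a closed convex set $X$. The setting of [11] is $X=\mathbb R^d$. An oracle call at $x$ returns $F(x)$ and $\nabla F(x)$. We count only these calls, and assume that convex subproblems not involving $F$ are solved exactly.

### 2.1 Definitions

Write $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$ for the Bregman divergence.

**Definition 2.1.** Let $\tau\ge1$. The function $F$ is *$\tau$-star-convex* on $X$, with center $x_\star\in\arg\min_XF$ and minimum $F_\star$, if
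$$\tau\langle\nabla F(x),x-x_\star\rangle\ge F(x)-F_\star\qquad\text{for all }x\in X.$$

**Definition 2.2.** Let $1<\kappa\le2$. The function $F$ is *$(L,\kappa)$-weakly smooth* if $|D_F(x,y)|\le\frac L\kappa\|x-y\|^\kappa$ for all $x,y$.

**Definition 2.3.** Let $q\ge2$. A continuously differentiable $\psi$ is *$(\mu,q)$-uniformly convex* if $D_\psi(x,y)\ge\frac\mu q\|x-y\|^q$ for all $x,y$.

## 3 Main results

**Assumption 1.** The function $F$ is $\tau$-star-convex on $X$ and $(L,\kappa)$-weakly smooth. The function $\psi$ is $(\mu,q)$-uniformly convex in the same norm, and $\kappa<q$. We are given these parameters, a point $x_1\in X$, and $R>0$ with $D_\psi(x_\star,x_1)\le\frac\mu qR^q$.

In the notation of [11], $R^q=qB$. Note that $\|x_\star-x_1\|\le R$ and $0<\nu<\kappa$.

**Example ($p$-norms).** For $1<p<\infty$ and $q=\max\{2,p\}$, the function $\psi=\frac1q\|\cdot\|_p^q$ is $(\mu_p,q)$-uniformly convex, with $\mu_p>0$ independent of $d$ [11, Example 3.1]. For $x_1=0$, any $R\ge\mu_p^{-1/q}\|x_\star\|_p$ is admissible.

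The deterministic method keeps an incumbent $y$ and a mirror point $z$. It moves $y$ towards a small ball around $z$ for as long as this decreases $F$ quickly, and then backtracks. Backtracking ends with a gradient that separates $x_\star$ from the whole ball, so that $z$ can take a long step.

Trading descent against deep cuts is an idea from convex optimization [1, 13], and projecting onto cuts goes back to level methods [10]. The backtracking can be viewed as a quantitative multidirectional mean value inequality in the spirit of Clarke and Ledyaev [3].

Let $X_R=X\cap\mathbb B(x_1,R)$. A stage with target accuracy $\Delta$ uses the parameters
$$w=\frac\Delta\tau,\qquad Q=\frac{L(\tau R)^\kappa}{\Delta},\qquad J=\Big\lceil\frac{\log_2(12Q)}{\kappa-1}\Big\rceil,\qquad N=(QJ^{\kappa/q})^{1/\nu},$$
$$t_j=\frac{\tau}{2^jN},\qquad \theta_j=1-e^{-t_j},\qquad \delta_j=\frac{wt_j}{4}\big(2-2^{-j(\kappa-1)}\big),\qquad r^\kappa=\frac{(1-2^{1-\kappa})\,w}{8L\,t_0^{\kappa-1}}.$$

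**Algorithm 1 (Mirror descent with backtracking).** Start from $y\in\arg\min_{u\in X_R}\langle\nabla F(x_1),u\rangle$. Run stages $\Delta=LR^\kappa,LR^\kappa/2,LR^\kappa/4,\dots$. In each stage, set $z=x_1$ and perform the following round $\lfloor(R/r)^q\rfloor+1$ times.

1. Set $K=X_R\cap\mathbb B(z,r)$.
2. For each level $j=0,\dots,J$, repeat the following trial until it fails.
   - Choose $u\in K$ minimizing $\langle\nabla F(y+\theta_j(z-y)),u\rangle$, and put $y'=y+\theta_j(u-y)$.
   - If $F(y')\le F(y)-\delta_j$, set $y=y'$. Otherwise the trial fails.
3. Set $H=\{u\in X_R:\langle\nabla F(y),u-y\rangle\le-w\}$. If $H$ is empty, end the stage. Otherwise replace $z$ by $\arg\min_{u\in H}D_\psi(u,z)$.

### 3.1 Convergence results

**Theorem 3.1.** *Under Assumption 1, after any number $T\ge2$ of oracle calls, the incumbent $y\in X$ of Algorithm 1 satisfies*
$$F(y)-F_\star=\mathcal O\left(\frac{L(\tau R)^\kappa\log^{\kappa/q}T}{T^\nu}\right).$$

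The randomized method combines random momentum [5, 18] with dual averaging [16]. It observes $g_t=\nabla F(x_t)+\zeta_t$. Conditionally on $x_t$ and the past, we assume $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|_*^{q_*}\le\sigma^{q_*}$, where $q_*=q/(q-1)$. Exact gradients correspond to $\sigma=0$. Put
$$n_t=t+2\tau-1,\qquad a_t=2\tau n_t,\qquad b_t=\frac{2\tau}{n_t},\qquad c_t=\frac{n_t-2}{2\tau},$$
$$\beta_t=L(2\tau R)^\kappa n_t^{2-\nu}+2\tau\sigma R\,n_t^{2-1/q},\qquad V(z)=\frac{q\,D_\psi(z,x_1)}{\mu R^q}.$$

**Algorithm 2 (Dual averaging with random momentum).** Set $y_1=z_1=x_1$. For $t=1,2,\dots$:

1. If $t\ge2$, draw $U_t\in[0,1]$ independently with density $c_tu^{c_t-1}$, and set $x_t=z_t+U_t(y_t-z_t)$.
2. Observe $g_t$, and set $z_{t+1}=\arg\min_{z\in X}\{\sum_{s\le t}a_s\langle g_s,z\rangle+\beta_{t+1}V(z)\}$.
3. Set $y_{t+1}=x_t+b_t(z_{t+1}-z_t)$.

**Theorem 3.2.** *Under Assumption 1, all iterates of Algorithm 2 lie in $X$, and for every $T\ge1$,*
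$$\mathbb EF(y_{T+1})-F_\star=\mathcal O\left(\frac{L(\tau R)^\kappa}{T^\nu}+\frac{\tau\sigma R}{T^{1/q}}\right).$$
*If $R>0$ is chosen arbitrarily, the bound holds with an extra factor $1+V(x_\star)$.*

Neither algorithm needs to know $T$.

### 3.2 Proof sketch of Theorem 3.1

Each success at level $0$ lowers $F$ by $\Delta/(4N)$, so a stage has $\mathcal O(N)$ of them. Since $K$ is convex, two steps at level $j+1$ form one step at level $j$. A failure at level $j$ therefore permits at most one success at level $j+1$, and backtracking costs $\mathcal O(J)$ calls per round.

Each round moves $z$ by more than $r$, which can happen only $(R/r)^q=\mathcal O(N/J)$ times. Thus the logarithmic search is paid for once per $J$ descent steps. Appendix A gives the details, and Appendix B proves Theorem 3.2.

## 4 Lower bounds for Hölder smooth functions

Fix $1<p<\infty$ and $\kappa<q=\max\{2,p\}$. Consider the functions on $\mathbb R^d$ that are $(L,\kappa)$-weakly smooth in $\|\cdot\|_p$ and $\tau$-star-convex on $\mathbb R^d$, with $\|x_\star\|_p\le R$.

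Let $\mathrm{Err}^{\rm det}(T)$ be the best worst-case error of a deterministic algorithm with $T$ oracle calls, maximized over $d$. Define $\mathrm{Err}^{\rm rand}(T)$ likewise, using the expected error of randomized algorithms. Queries and outputs may be arbitrary points of $\mathbb R^d$.

**Theorem 4.1.** *For all $\tau,T\ge1$,*
$$\mathrm{Err}^{\rm rand}(T)\ge cLR^\kappa\min\{1,\tau^\kappa T^{-\nu}\}.$$

**Theorem 4.2.** *For all $\tau\ge1$ and $T\ge\max\{2,\tau^{10q}\}$,*
$$\mathrm{Err}^{\rm det}(T)\ge c\,\frac{L(\tau R)^\kappa\log^{\kappa/q}T}{T^\nu}.$$

**Proof sketch.** We use resisting oracles [15] and zero-chains, which reveal one variable per query [2, 9]. Ordinary chains fail when $\kappa<p$. A chain of $N$ unit-scale variables must drop by $N$ over a distance $N^{1/p}$, whereas smoothness allows a drop of only $\mathcal O(N^{\kappa/p})$. We repair this with checkpoint variables at every dyadic scale. The resulting chain is monotone and keeps a large gradient until it is finished. A center far out in the positive orthant then gives Theorem 4.1 (Appendix D).

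For Theorem 4.2, the adversary chooses the center after seeing the queries. Near each query, a tiny staircase supplies the slope that star-convexity requires. It takes about $\log T$ queries to exhaust a staircase, and only then must the center move. This shrinks the radius by a factor $\log^{1/p}T$ (Appendix E).

## 5 Summary

The output $0$ always has error at most $LR^\kappa$. Together with the four theorems, this gives the minimax rates.

**Corollary 5.1.** *Let $1<p<\infty$, $1<\kappa\le2$, $\kappa<q=\max\{2,p\}$ and $\tau\ge1$. Then*
$$\mathrm{Err}^{\rm rand}(T)=\Theta\big(LR^\kappa\min\{1,\tau^\kappa T^{-\nu}\}\big)\qquad\text{for }T\ge1,$$
$$\mathrm{Err}^{\rm det}(T)=\Theta\big(L(\tau R)^\kappa T^{-\nu}\log^{\kappa/q}T\big)\qquad\text{for }T\ge\max\{2,\tau^{10q}\}.$$

Convex functions admit the deterministic rate $\mathcal O(LR^\kappa T^{-\nu})$ [14]. Hence, already at $\tau=1$, star-convex functions are strictly harder than convex ones for deterministic algorithms. Randomization restores the convex rate.

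## 6 Conclusion and future research

We have improved the main theorem of [11] for every admissible norm, extended it to constraints, and shown that the new rates are optimal for $p$-norms. Some questions remain. For $T<\tau^{10q}$, our deterministic upper and lower bounds may differ by the factor $\log^{\kappa/q}T$. The endpoints $p\in\{1,\infty\}$ are not covered by Corollary 5.1. We also make no optimality claim for the noise term in Theorem 3.2.

## Appendix A. Convergence proof of Theorem 3.1

All iterates lie in $X_R$, which contains $x_\star$, and $F(y)$ never increases. Weak smoothness at $x_1$ shows that the initial incumbent has $F(y)-F_\star\le2LR^\kappa$. We prove that a stage starting with gap at most $2\Delta$ ends with gap at most $\Delta$, after $\mathcal O(N)$ calls.

### A.1 Backtracking

Put $e_j=2L(t_jr)^\kappa$. The definitions give
$$\delta_j+e_j=2\delta_{j+1}\le wt_j/2.\tag{1}$$
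For $u\in K$, the point $y+\theta_j(u-y)$ is within $t_jr$ of $y+\theta_j(z-y)$. The linearization of $F$ at the latter point therefore has error at most $e_j/2$ at all these points. So $y'$ minimizes $F$ among them up to $e_j$, and a failure at level $j$ implies
$$F(y+\theta_j(u-y))>F(y)-2\delta_{j+1}\qquad\text{for all }u\in K.\tag{2}$$

Suppose that two successes at level $j+1$ followed this failure. Since $(1-\theta_{j+1})^2=1-\theta_j$ and $K$ is convex, they would reach a point $y+\theta_j(u-y)$ with $u\in K$. Its value would be at most $F(y)-2\delta_{j+1}$, contradicting (2). Hence each level $j\ge1$ has at most two trials per round.

### A.2 Mirror step

Since $N\ge1$ and $Q\ge\tau$, the choice of $J$ gives
$$t_J\le\tfrac1{12},\qquad\theta_J\ge\tfrac34t_J,\qquad L(2R)^\kappa t_J^{\kappa-1}\le\tfrac w3.$$
At the end of step 2, combine (1) and (2) at level $J$ with weak smoothness at $y$. For every $u\in K$,
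$$\langle\nabla F(y),u-y\rangle>-\frac{wt_J}{2\theta_J}-L(2R)^\kappa\theta_J^{\kappa-1}\ge-w.$$
Thus $H\cap K=\emptyset$.

Suppose that the gap exceeds $\Delta$ at the end of the stage, and hence throughout it. Star-convexity then puts $x_\star$ in every $H$. The new mirror point $z^+$ lies in $X_R\setminus K$, so $\|z^+-z\|>r$. Its optimality condition and the three-point identity give
$$D_\psi(x_\star,z^+)\le D_\psi(x_\star,z)-D_\psi(z^+,z)\le D_\psi(x_\star,z)-\frac\mu qr^q.$$
After $\lfloor(R/r)^q\rfloor+1$ rounds the divergence would be negative, a contradiction.

### A.3 Oracle count

A stage has at most $2\Delta/\delta_0=8N$ successes at level $0$. All other work costs $\mathcal O(J)$ calls per round. Moreover,
$$(R/r)^\kappa=CQN^{1-\kappa}=C(N/J)^{\kappa/q},\qquad J\le CQ^{1/\nu}\le CN.$$
So the stage costs $\mathcal O(N)$ calls.

From one stage to the next, $N$ grows by a factor of at least $2^{1/\nu}$. If the stage running after $T$ calls has parameter $Q$, it follows that $T^\nu\le CQ\log^{\kappa/q}(2Q)$. Hence $Q\ge cT^\nu/\log^{\kappa/q}T$. The current gap is at most $2\Delta=2L(\tau R)^\kappa/Q$. ∎

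## Appendix B. Convergence proof of Theorem 3.2

**Feasibility.** The convex set $X_t=(1-b_t)X+b_tz_t\subseteq X$ contains $z_t$, and $y_1\in X_1$. If $y_t\in X_t$, then $x_t\in X_t$. Therefore $y_{t+1}\in(1-b_t)X+b_tz_{t+1}\subseteq X_{t+1}$, because $b_{t+1}\le b_t$.

**Integrability.** Weak smoothness bounds $\|\nabla F(x)\|_*$ by a multiple of $1+\|x\|^{\kappa-1}$. Uniform convexity bounds $\|z_{t+1}-x_1\|^{q-1}$ by a multiple of $\sum_{s\le t}\|g_s\|_*$. By induction, all iterates have finite $q$-th moments, and the expectations below exist.

**Random momentum.** Write $f=F-F_\star$ and $I_t=f(x_t)+b_t\langle\nabla F(x_t),x_\star-z_t\rangle$. For $t\ge2$, let $\varphi(u)=f(z_t+u(y_t-z_t))$. Star-convexity and $1-b_t/\tau=b_tc_t$ give
$$I_t\le b_t\big(c_t\varphi(U_t)+U_t\varphi'(U_t)\big).$$
The conditional expectation of the bracket is $c_t\int_0^1(u^{c_t}\varphi)'\,du=c_tf(y_t)$. Since $n_t^2b_tc_t=n_t(n_t-2)\le n_{t-1}^2$,
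$$n_t^2\,\mathbb EI_t\le n_{t-1}^2\,\mathbb Ef(y_t)\qquad(t\ge2).\tag{3}$$
For $t=1$ we have $I_1=-D_F(x_\star,x_1)$. Using $\nu<\kappa$,
$$n_1^2I_1\le4\tau^2LR^\kappa(1+V(x_\star))\le\beta_1(1+V(x_\star)).\tag{4}$$

**Dual averaging.** Put $\varepsilon_t=\beta_t/n_t$ and $r_t=n_t^{1/q}\|z_{t+1}-z_t\|/R$. Define
$$m_t=\min_{z\in X}\Big\{\sum_{s<t}a_s\langle g_s,z-x_\star\rangle+\beta_tV(z)\Big\}.$$
The minimum is attained at $z_t$. Also $m_1=0$ and $m_{T+1}\le\beta_{T+1}V(x_\star)$. Uniform convexity and $\beta_{t+1}\ge\beta_t$ imply
$$m_{t+1}\ge m_t+a_t\langle g_t,z_{t+1}-x_\star\rangle+\varepsilon_tr_t^q.\tag{5}$$

**Telescoping.** Weak smoothness and $n_t^2b_t=a_t$ give
$$n_t^2f(y_{t+1})\le n_t^2I_t+a_t\langle\nabla F(x_t),z_{t+1}-x_\star\rangle+L(2\tau R)^\kappa n_t^{1-\nu}r_t^\kappa.$$
We have $r_t^\kappa\le1+r_t^q$ and $\mathbb E\langle\zeta_t,z_t-x_\star\rangle=0$. By Hölder's inequality,
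$$a_t\,\mathbb E|\langle\zeta_t,z_{t+1}-z_t\rangle|\le2\tau\sigma R\,n_t^{1-1/q}(1+\mathbb Er_t^q).$$
Combining these bounds with (5) cancels the terms in $r_t^q$:
$$n_t^2\,\mathbb Ef(y_{t+1})\le n_t^2\,\mathbb EI_t+\mathbb E(m_{t+1}-m_t)+\varepsilon_t.$$
Since $\nu<2$, we have $\sum_{t\le T}\varepsilon_t\le C\beta_{T+1}$. Summing and using (3) and (4) yields
$$n_T^2\,\mathbb Ef(y_{T+1})\le C\beta_{T+1}(1+V(x_\star)).$$
Divide by $n_T^2$ and use $n_T\ge T$. ∎

## Appendix C. Useful lemmas for the lower bounds

### C.1 Reductions and conventions

It suffices to treat $p\ge2$, by a quotient argument as in [7]. Dvoretzky's theorem [4] states that every normed space of sufficiently large dimension has a subspace $2$-isomorphic to $\ell_2^d$. Apply it to the dual of $\ell_p^{d'}$ and take adjoints. This gives a linear map $A$ onto $\mathbb R^d$ with $\|Ax\|_2\le\|x\|_p$, such that every $y$ has a preimage of norm at most $2\|y\|_2$.

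The map $F\mapsto F\circ A$ preserves $L,\kappa,\tau$ and at most doubles the radius. An oracle for $F$ simulates one for $F\circ A$. So the bounds for $p=2$ imply those for $p<2$.

From now on $q=p\ge2$, $\kappa<p$ and $\|\cdot\|=\|\cdot\|_p$. We construct instances with smoothness constant $C$ and a convenient radius $R$. By rescaling, it suffices to bound their error divided by $R^\kappa$. The output of an algorithm is treated as one more query. Write
$$[f]=\sup_{x\ne y}\frac{\|\nabla f(x)-\nabla f(y)\|_*}{\|x-y\|^{\kappa-1}},\qquad\mathcal Ef(x)=\langle\nabla f(x),x-x_\star\rangle.$$
A function with $[f]\le C$ is $(C,\kappa)$-weakly smooth. Hessians are measured as bilinear forms on $\ell_p$.

Set $\eta=1/(10p)$. Fix a smooth nonincreasing $\vartheta$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and satisfies $|\vartheta'|,|\vartheta''|\le C\vartheta^{1-\eta}$. A high enough power of any smooth step has these properties.

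Away from $0$, the norm is $C^2$ with Hessian bounded by $(p-1)/\|x\|$. Its gradients at $x$ and $y$ therefore differ by at most $C\min\{1,\|x-y\|/\|x\|\}$. It follows that $[(\|\cdot\|-r)_+^\kappa]\le C$ for all $r\ge0$.

For a set $I$ of coordinates, define the penalty
$$P(x)=\big\|\big((-1-x_i)_+\big)_{i\in I}\big\|^\kappa.$$
Its gradient is minus the gradient of $\|\cdot\|^\kappa$ at the displayed vector, which is a $1$-Lipschitz function of $x$. Hence
$$[P]\le C,\qquad\nabla P\le0,\qquad\|\nabla P(x)\|_*\ge(-1-x_i)_+^{\kappa-1}\quad(i\in I).\tag{6}$$

### C.2 Smooth gluing

**Lemma C.1.** *On a convex set, let $\pi_j\ge0$ satisfy $\sum_j\pi_j\le1$, $\sum_j\|\nabla\pi_j\|_*\le1/r$ and $\sum_j\|\nabla^2\pi_j\|\le1/r^2$. Suppose $|f_j|\le A$, $\|\nabla f_j\|_*\le G$ and $[f_j]\le\Lambda$ there. Then*
$$\Big[\sum_j\pi_jf_j\Big]\le\Lambda+4(G+A/r)\,r^{1-\kappa}.$$

*Proof.* Take two points at distance $\delta$. The sum $\sum\pi_j\nabla f_j$ changes by at most $\Lambda\delta^{\kappa-1}+G\min\{2,\delta/r\}$. The sum $\sum f_j\nabla\pi_j$ changes by at most $(G+A/r)\min\{2,\delta/r\}$. Finally, $\min\{2,\delta/r\}\le2(\delta/r)^{\kappa-1}$. ∎

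**Lemma C.2.** *Let $b_1,\dots,b_n$ be $C^2$ functions with values in $[0,1]$, such that $\|\nabla b_i\|_*\le Cb_i^{1-\eta}/r$ and $\|\nabla^2b_i\|\le Cb_i^{1-\eta}/r^2$. Then the weights $\pi_j=b_j\prod_{i<j}(1-b_i)$ satisfy the hypotheses of Lemma C.1 with $r$ replaced by $crn^{-\eta}$.*

*Proof.* Put $S_i=\prod_{l<i}(1-b_l)$, so that $\sum_iS_ib_i\le1$. The vector $\pi$ is affine in each $b_i$, with
$$\|\partial_{b_i}\pi\|_1\le2S_i,\qquad\|\partial_{b_i}\partial_{b_k}\pi\|_1\le2S_i\prod_{i<l<k}(1-b_l)\quad(i<k).$$
Also $\sum_iS_ib_i^{1-\eta}\le\sum_i(S_ib_i)^{1-\eta}\le n^\eta$. Use this estimate in the chain rule. For the mixed second derivatives, use it first on the sum over $k>i$ and then on the sum over $i$. The resulting bounds are $Cn^\eta/r$ and $Cn^{2\eta}/r^2$. ∎

**Lemma C.3.** *Let $\|x_\star\|\le R$. Suppose that a $C^1$ function $f$ satisfies $f\ge0=f(x_\star)$, $[f]\le C$ and $\tau\mathcal Ef\ge f$ on $\mathbb B(0,3R)$. For a large enough constant $C_0\ge1$, the function*
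$$F(x)=\vartheta(\|x\|/R-1)f(x)+C_0(\|x\|-R)_+^\kappa\tag{7}$$
*is $\tau$-star-convex on $\mathbb R^d$ with center $x_\star$ and $F_\star=0$. Moreover, $[F]\le C'$ and $F\ge\min\{f,R^\kappa\}$.*

*Proof.* Write $F=\omega f+Q$. Since $\nabla f(x_\star)=0$, we have $f\le CR^\kappa$ and $\|\nabla f\|_*\le CR^{\kappa-1}$ on the ball. Lemma C.1 bounds $[\omega f]$ there. The bound is global because $\nabla(\omega f)$ vanishes on the boundary and outside.

From $\mathcal E\|x\|\ge\|x\|-R$ we get $\mathcal EQ\ge\kappa Q$. The term $f\mathcal E\omega$ is $\mathcal O(R^\kappa)$ and vanishes unless $2R\le\|x\|\le3R$. For large $C_0$, it is dominated there by $(\kappa-1)Q$. Thus $\mathcal EF\ge\omega f/\tau+Q\ge F/\tau$. Finally, $F\ge f$ when $\|x\|\le2R$, and $F\ge R^\kappa$ otherwise. ∎

### C.3 A chain with checkpoints

**Lemma C.4.** *For each integer $N\ge1$ there are $n\in(N,CN]$, a function $h:\mathbb R^n\to[0,CN]$, and a vector $\bar x\ge0$ with $\|\bar x\|\le CN^{1/\kappa}$, such that:*

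- *(a) $[h]\le C$ and $\|\nabla h\|_*\le CN^{1-1/\kappa}$.*
- *(b) $\nabla h\le0$, and $\partial_ih(x)=0$ whenever $x_i\ge\bar x_i$.*
- *(c) If $x\ge-2$ and $\gamma=\|\nabla h(x)\|_\infty<1$, then $x_n>3$ and $h(x)\le CN\gamma$.*
- *(d) On $\{x:x_i<1\text{ for all }i\ge j\}$, the function $h$ depends only on $x_1,\dots,x_j$. If $j\le N$, then $h\ge N$ on this set.*

*Proof.* Take the least $m$ with $2^{m-1}\ge N$, and put
$$\beta=\tfrac12\min\Big\{1-\frac1\kappa,\ \frac1\kappa-\frac1p\Big\},\qquad\lambda_k=2^{k/\kappa+\beta\min\{k,m-k\}}\quad(0\le k\le m).$$
Then $\lambda_0=1$ and $1\le\lambda_k/\lambda_{k-1}\le2^{1/\kappa+\beta}<2$.

Define $B:\mathbb R\to[0,6]$ by $B(4)=0$, with $-B'$ equal to $1$ on $[-2,3]$, equal to $0$ outside $[-3,4]$, and linear in between. Note that $B\le|B'|$ on $[3,\infty)$. Let
$$\Gamma(e,s)=6-\big(1-\vartheta(e)\vartheta(s)\big)\big(6-B(s)\big).$$
This function is nonincreasing in both arguments. It equals $6$ if $e,s\le1$, and it equals $B(s)$ if $e\ge2$ or $s\ge2$.

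Start from $h_0=B$ and $H_0=6$. The function $h_k$ has the ordered variables $(y,s,y',s')$. Here $y,y'$ are two blocks of variables for $h_{k-1}$, with last entries $e,e'$, and $s,s'$ are scalars of *level* $k$. With $\alpha=\vartheta(s/\lambda_k-1)$, set
$$h_k=\Big(\alpha\big(h_{k-1}(y)+H_{k-1}\big)+(1-\alpha)h_{k-1}(y')\Big)+\lambda_k\Gamma\Big(\frac e{\lambda_{k-1}},\frac s{\lambda_k}\Big)+\lambda_k\Gamma\Big(\frac{e'}{\lambda_{k-1}},\frac{s'}{\lambda_k}\Big).$$
Then $h_k$ has $3\cdot2^k-2$ variables and values in $[0,H_k]$, where $H_k=2H_{k-1}+12\lambda_k$. Since $\sum_k\lambda_k2^{-k}\le C$, we have $2^k\le H_k\le C2^k$.

Take $h=h_m$, and let $\bar x_i=4\lambda_k$ for each variable of level $k$. Because $\beta<1/\kappa-1/p$,
$$\|\bar x\|^p\le C\sum_k2^{m-k}\lambda_k^p\le C2^{mp/\kappa}\sum_k2^{(m-k)(1-p/\kappa+\beta p)}\le CN^{p/\kappa}.$$

(a) Let $G_k=\sup\|\nabla h_k\|_*$. Then $G_k\le G_{k-1}+C2^k/\lambda_k$. The increments grow geometrically, so $G_k\le C2^k/\lambda_k$. Each $\Gamma$-term has $[\,\cdot\,]\le C\lambda_k^{1-\kappa}$. Lemma C.1 with $r=c\lambda_k$ now gives
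$$[h_k]\le[h_{k-1}]+C2^k\lambda_k^{-\kappa}=[h_{k-1}]+C2^{-\beta\kappa\min\{k,m-k\}}.$$
These increments have a bounded sum.

(b) Each of the three summands of $h_k$ is nonincreasing in every variable. This follows by induction, using $h_{k-1}(y)+H_{k-1}\ge h_{k-1}(y')$. Every occurrence of a level-$k$ variable is constant beyond $4\lambda_k$.

(c) We show by induction that if $x\ge-2$ and $\gamma=\|\nabla h_k(x)\|_\infty<1$, then the last variable exceeds $3\lambda_k$ and $h_k(x)\le H_k\gamma$. This is clear for $k=0$. For $k\ge1$, monotonicity shows that the partial derivatives of each summand are bounded by $\gamma$ in absolute value.

Suppose $s\le2\lambda_k$. Then $\alpha=1$, and induction gives $e>3\lambda_{k-1}$. The first $\Gamma$-term is then $\lambda_kB(s/\lambda_k)$, whose slope is $-1$. This is a contradiction.

So $s>2\lambda_k$, and that term again equals $\lambda_kB(s/\lambda_k)$. Its slope forces $s>3\lambda_k$. Hence the term is at most $\lambda_k\gamma$, and $\alpha=0$. Induction now gives $e'>3\lambda_{k-1}$ and $h_{k-1}(y')\le H_{k-1}\gamma$. The second $\Gamma$-term is therefore $\lambda_kB(s'/\lambda_k)$. Thus $s'>3\lambda_k$, and this term is also at most $\lambda_k\gamma$. Adding the three bounds completes the induction.

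(d) Use induction on $k$. If $j$ indexes a variable of $y$, then $h_k=h_{k-1}(y)+H_{k-1}+12\lambda_k$ on the set in question. If $j$ indexes $s$, then $\alpha=1$ and the second $\Gamma$-term is constant. If $j$ indexes a variable of $y'$, the second $\Gamma$-term is constant and induction applies to $y'$. The case of $s'$ is trivial. For $k=m$ and $j\le N$, the first case applies and gives $h\ge H_{m-1}\ge N$. ∎

Let $P$ run over the chain variables, and suppose $x_\star=\bar x+\zeta$ on them, with $\zeta\ge0$. Property (b) and the homogeneity of the norm give
$$\mathcal Eh\ge\langle-\nabla h,\zeta\rangle\ge0,\qquad\mathcal EP\ge P+\langle-\nabla P,\zeta\rangle\ge P.\tag{8}$$

### C.4 An adaptive staircase

**Lemma C.5.** *Fix $a>0$ and an integer $\ell\ge1$. One can assign values online to at most $\ell$ requested real numbers so that, whenever the requests stop, there is a smooth $\phi:\mathbb R\to\mathbb R$ with*
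$$|\phi(s)-s|\le a,\qquad0\le\phi'\le2,\qquad|\phi''|\le C2^\ell/a.$$
*Within distance $a2^{-\ell-3}$ of each request, $\phi$ equals the assigned value. Within the same distance of $0$, it equals $0$.*

*Proof.* Begin with the nodes $a\mathbb Z$, giving node $s$ the value $s$. Let $r_j=a2^{-j-1}$. After $j$ requests, we maintain that the increment between consecutive nodes at distance $\Lambda$ lies in $[0,2(\Lambda-r_j)_+]$. This holds for $j=0$. A request at an existing node keeps its value. A new node splits a gap as $\Lambda=\Lambda_1+\Lambda_2$, and the increment can be split admissibly because
$$(\Lambda-r_j)_+\le(\Lambda_1-r_{j+1})_++(\Lambda_2-r_{j+1})_+.$$
At the end, interpolate by a constant within $r_\ell/2$ of each node and linearly elsewhere. All slopes lie in $[0,2]$. Mollify at radius $r_\ell/4$. The result is monotone and fixes $a\mathbb Z$, so it is within $a$ of the identity. ∎

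## Appendix D. Proof of Theorem 4.1

Take the chain $h$ with $N=T+1$, and put $f=h+P$. Then $h\le C_1N\|\nabla f\|_1$ everywhere, for a constant $C_1$. For $x\ge-2$ this follows from Lemma C.4(c) and $h\le CN$. Otherwise it follows from (6).

Set $x_\star=\bar x+(C_1N/\tau)\mathbf 1$. By (8), $\tau\mathcal Ef\ge f$. In particular, $f(x_\star)=0$. Moreover,
$$\|x_\star\|\le R:=C\big(N^{1/\kappa}+N^{1+1/p}/\tau\big),$$
where we take $C\ge1$. Place the $n$ chain variables on uniformly random distinct coordinates $i_1,\dots,i_n$ of $\mathbb R^d$. Extend $x_\star$ by zeros and define $F$ by (7).

Fix the random seed of the algorithm. In an auxiliary run, answer query $x^t$ using (7), with the chain variables of index greater than $t$ replaced by $0$ in $f$. Then $x^t$ depends only on $i_1,\dots,i_{t-1}$.

Call $x^t$ *bad* if $\|x^t\|\le3R$ and $|x^t_{i_k}|\ge1$ for some $k\ge t$. A vector in this ball has at most $(3R)^p$ entries of modulus at least $1$. A bad query therefore occurs with probability at most $Nn(3R)^p/(d-n)$, which is below $1/2$ for large $d$.

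If no query is bad, Lemma C.4(d) shows that the auxiliary and true runs coincide, and that the output has $F\ge N$. Averaging over the seed, some fixed placement gives expected error at least $N/2$. Finally, $N/R^\kappa\ge c\min\{1,\tau^\kappa T^{-\nu}\}$. ∎

## Appendix E. Proof of Theorem 4.2

Let $T$ count all queries, including the output. We have $\tau\le T^\eta$. For bounded $T$, the claim follows from Theorem 4.1, so assume $T$ is large. All $o(\cdot)$ terms refer to $T\to\infty$ and are uniform in $\tau$ and in the algorithm.

### E.1 The function

Let $h$ be the chain with $N=T$. Choose $W=C_1T\ge T$ with $h\le W/4$, and set
$$\ell=\lfloor\eta\log_2T\rfloor,\qquad J=\lceil T^{4\eta}\rceil,\qquad M=\lceil T/J\rceil,\qquad\lambda=\ell^{1/(\kappa-1)},\qquad a=T^{-12\eta},$$
$$w=W/\tau,\qquad R_0=w(T/\ell)^{1/p},\qquad Z=R_0J^{-1/p},\qquad R=C_2R_0.$$
The constant $C_2$ is fixed in E.3. Since $1/p=10\eta\le1/2$,
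$$w\ge T^{1-\eta},\qquad Z\ge T^{1+6\eta},\qquad\max\{w/Z,\ W/R_0\}\le T^{-7\eta}.\tag{9}$$

Besides the variables of $h$, we use:

- the variables of $J$ separate *steep chains* $g_j=\lambda^\kappa\tilde h(\cdot/\lambda)$, where $\tilde h$ is the chain with $N=M$;
- $J$ *switches* $s_1,\dots,s_J$;
- one *hidden variable* $x_\circ$.

Each variable will occupy its own coordinate of $\mathbb R^d$. Let $P$ run over the variables of all chains. Let $\bar x$ collect their vectors from Lemma C.4, multiplied by $\lambda$ for the steep chains. Then (8) also holds with $g_j$ in place of $h$. Define
$$b_j=\vartheta(3-4s_j/Z),\qquad\pi_j=b_j\prod_{i>j}(1-b_i),\qquad S=\sum_j\pi_jg_j,$$
$$v=2W(1-x_\circ/R_0)^2,\qquad\tilde v=v-2W,\qquad\chi=\vartheta(4x_\circ/R_0).$$

Divide the queries into at most $J$ consecutive *epochs* of $M$ queries. Call a query *near* if its norm is at most $3R$. Fix a constant $r_0\le1/2$ such that $[h+P](4r_0)^{\kappa-1}\le1/2$.

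Each near query $x^k$ creates a *cell* $\mathcal C_k=\mathbb B(x^k,2r_0)$. Let $\rho_k$ be the weights that Lemma C.2 forms from the bumps $\vartheta(\|x-x^k\|/r_0)$, taken in chronological order.

Suppose $x^k$ belongs to epoch $j$. If $s_j(x^k)>3Z/4$, call its cell *steep* and put $u_k=0$. Otherwise put
$$u_k(x)=3w\,\frac{Z-s_j(x)}{Z-s_j(x^k)}.$$

Each cell has its own staircase from Lemma C.5. A near query $x^t\in\mathcal C_k$ with $t\ge k$ submits the request $u_k(x^t)$, until $\ell$ requests have been made. At that moment the cell becomes *full*, and its function $\phi_k$ is fixed. The staircases of the other cells are fixed after the last query. Let $\phi_0$ be a staircase with no requests.

According to the final status of cell $k$, define $\xi_k$ by
$$v+\xi_k=\begin{cases}2W+u_k-\phi_k(u_k-\tilde v)&\text{if the cell is not full},\\ 2W+u_k-\phi_k(u_k)+\phi_0(\tilde v)&\text{if the cell is full}.\end{cases}\tag{10}$$
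In both cases $|\xi_k|\le2a$. The hard instance $F$ is given by (7), with
$$f=P+v+\chi\,(h+S)+\sum_k\rho_k\xi_k.$$

### E.2 The adversary

Choose $\epsilon_0\in(0,1)$ so that $|x_\circ|<\epsilon_0$ implies $|\tilde v|<a2^{-\ell-4}$. Call an unused coordinate *fresh* if its modulus is below $\epsilon_0$ in every near query so far, including the current one. At most $T(3R/\epsilon_0)^p$ coordinates fail this condition, so enough fresh ones exist when $d$ is large.

Variables are always placed on fresh coordinates, according to the following schedule.

- On receiving the first query of epoch $j$, place $s_j$.
- On receiving any query of epoch $j$, place the next variable of $h$ and the next variable of $g_j$.
- At the end of epoch $j$, place the remaining variables of $g_j$.
- After the last query, place all remaining variables, including $x_\circ$.

We claim that $F$ is determined in a neighborhood of each query when that query must be answered. For a query that is not near, this is immediate from (7).

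Consider a near query $x^t$ in epoch $j$. In a neighborhood of it, $\chi=1$ and $b_i=0$ for $i>j$. Also $\sum_{k\le t}\rho_k=1$ there, and only cells with $k\le t$ that contain $x^t$ have nonzero weight. For those cells, flatness of the staircases makes both cases of (10) equal to $2W+u_k-\phi_k(u_k)$. Thus, locally,
$$f=P+h+S+2W+\sum_{k\le t}\rho_k\big(u_k-\phi_k(u_k)\big).\tag{11}$$

By Lemma C.4(d), the functions $P,h,S$ locally involve only placed variables. Each relevant $\phi_k$ is either already fixed or locally equal to its assigned value. The weights $\rho_k$ use the norm of all of $\mathbb R^d$, so they do not depend on the placement.

This proves the claim, and all answers agree with the final $F$. By (11), $f\ge W$ at every near query.

### E.3 The center

At a near query $x^t$, the last variable of $h$ is below $1$. Lemma C.4(c) and (6) therefore give $\|\nabla(h+P)(x^t)\|_*\ge1$. Choose a unit vector $e^t\ge0$, supported on chain variables, with $\langle-\nabla(h+P)(x^t),e^t\rangle\ge1$.

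Define the center by $s_j=Z$ for all $j$, by $x_\circ=R_0$, and by $x_\star=\bar x+\zeta$ on the chain variables, where
$$\zeta_i=\frac{3w}\ell+12w\Big(\frac1\ell\sum_{t\text{ near}}(e^t_i)^p\Big)^{1/p}.$$
Its other coordinates are $0$. There are $\mathcal O(T)$ chain variables, so $\|\zeta\|\le CR_0$. Also $\|\bar x\|\le C\lambda T^{1/\kappa}\le R_0$ and $ZJ^{1/p}=R_0$. Hence $\|x_\star\|\le C_2R_0=R$, for a constant $C_2$ independent of the queries.

On every cell we have $|x_\circ|\le2$, so $\chi=1$ and $v=(2+o(1))W$ there. It follows that $f\ge0$ everywhere and $f(x_\star)=0$.

### E.4 Smoothness

We work on $\mathbb B(0,3R)$. By (6) and (9), $[P]\le C$ and $[v]\le C$.

Each of $h,g_1,\dots,g_J$ has values at most $CT$, gradient norm at most $CT^{\kappa-1}$, and $[\,\cdot\,]\le C$. By Lemma C.2, the weights $\pi_j$ have scale $r=cZJ^{-\eta}\ge T$. The weight $\chi$ has scale $cR_0\ge T$. Two applications of Lemma C.1 give $[\chi(h+S)]\le C$.

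By (9), the gradients of $u_k$ and $v$ have norm at most $CT^{-7\eta}$. Lemma C.5 and (10) give
$$\|\nabla\xi_k\|_*\le CT^{-7\eta},\qquad\|\nabla^2\xi_k\|\le C\big(T^{-14\eta}2^\ell/a+W/R_0^2\big)\le C.$$
Thus $[\xi_k]\le C$. The weights $\rho_k$ have scale $cT^{-\eta}$, so Lemma C.1 gives $[\sum_k\rho_k\xi_k]\le C$. Altogether, $[f]\le C$.

### E.5 Star-convexity

We continue to work on $\mathbb B(0,3R)$, where $\|x-x_\star\|\le4R$. Lemma C.2 shows that differentiating the weights has a negligible effect:
$$\Big|\sum_jg_j\,\mathcal E\pi_j\Big|\le C\lambda^\kappa MJ^{\eta+1/p}\le C\lambda^\kappa T^{1-1.8\eta}=o(w),$$
$$\Big|\sum_k\xi_k\,\mathcal E\rho_k\Big|\le CaT^\eta R\le CT^{-\eta}w=o(w).\tag{12}$$
The first line uses $\eta+1/p\le0.55$. Write $f_0=P+h+S$. By (8),
$$\mathcal Ef_0\ge P+\Big\langle-\nabla P-\nabla h-\sum_j\pi_j\nabla g_j,\ \zeta\Big\rangle-o(w),\tag{13}$$
and every term of the inner product is nonnegative.

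**Outside the cells.** Here $\mathcal Ev=2v$ and $\mathcal E\chi\ge0$, so $\mathcal Ef\ge P+2v-\chi\,o(w)$. Wherever $\chi>0$, we have $v\ge W/2$, while $h+S\le(\frac14+o(1))W$. Therefore $\mathcal Ef\ge f$.

**Inside the cells.** We claim that on $\mathcal C_k$,
$$\mathcal E(f_0+v+\xi_k)\ge P+(3-o(1))w.\tag{14}$$
We have $\mathcal Eu_k=u_k$. On the cell, $u_k=0$ if the cell is steep, and $u_k=(3+o(1))w$ otherwise. In particular $0\le u_k\le2v$. Differentiating (10) gives
$$\mathcal E(v+\xi_k)=\begin{cases}u_k+\phi_k'\cdot(2v-u_k)\ \ge\ u_k&\text{if the cell is not full},\\ (1-\phi_k')\,u_k+2v\,\phi_0'\ \ge\ -u_k&\text{if the cell is full}.\end{cases}\tag{15}$$
There are three cases.

*The cell is neither steep nor full.* Then (13) and (15) give (14) directly.

*The cell is steep.* Let $j$ be the epoch of $x^k$. On the cell, $s_j\ge Z/2$. All later switches and the last variable of $g_j$ are at most $2$ there, by the placement schedule. In particular, $\pi_j=1$.

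If all variables of $g_j$ are at least $-2\lambda$, Lemma C.4(c) gives $\|\nabla g_j\|_\infty\ge\lambda^{\kappa-1}=\ell$. Otherwise (6) gives $\|\nabla P\|_1\ge\ell$. Since $\zeta\ge3w/\ell$, the inner product in (13) is at least $3w$. As $u_k=0$, (15) completes the proof of (14).

*The cell is full and not steep.* Let $t_1,\dots,t_\ell$ be the queries that filled it. By the choice of $r_0$, throughout the cell we have $\langle-\nabla(h+P),e^{t_i}\rangle\ge1/2$ for every $i$. Jensen's inequality gives $\zeta\ge\frac{12w}\ell\sum_ie^{t_i}$. The inner product in (13) is therefore at least $6w$. Together with (15), this proves (14).

On the cells we also have $\mathcal E(f_0+v)\ge P+(4-o(1))w$. Average (14) with the weights $\rho_k$, and give this last inequality the remaining weight $1-\sum_k\rho_k$. Using (12) and $\tau w=W$, we obtain
$$\tau\,\mathcal Ef\ge P+(3-o(1))W.$$
Since $f\le P+(\frac94+o(1))W$ on the cells, $\tau\mathcal Ef\ge f$ holds there too.

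### E.6 Conclusion

By Lemma C.3, $F$ is $\tau$-star-convex and $(C,\kappa)$-weakly smooth on $\mathbb R^d$, with $F_\star=0$ and $\|x_\star\|\le R$. Since $f\ge W$ at near queries and $R^\kappa\ge W$, every query has $F\ge W$. This includes the output. Finally,
$$\frac W{R^\kappa}\ge\frac{cT}{(T/\tau)^\kappa(T/\ell)^{\kappa/p}}=c\,\frac{\tau^\kappa\ell^{\kappa/p}}{T^\nu},$$
and $\ell\ge c\log T$. Rescaling proves Theorem 4.2. ∎
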